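# HOW MANY ALTERNATIVES DOES PRAGMATIC ADAPTATION NEED? SHARP WORST-CASE EXPONENTS FOR THE SAMPLED KL PROJECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Sampled Pragmatic Adaptation* (SPA) corrects a language model by drawing $N$ alternative meanings and computing a KL projection with prescribed marginals. We determine how large $N$ must be in the worst case over all positive literal speakers on finite sets, for a fixed response marginal and a small expected total variation error $\varepsilon$ at a sampled meaning. With $K$ responses, SPA needs $\Theta(K^3/\varepsilon^2)$ alternatives, and no estimator saves more than a factor of order $\log K$. If only the order-$\alpha$ Rényi information of the projection is bounded, by $R$, then for $\alpha>1$ and fixed $\varepsilon$ the requirement is $\exp\big((\max\{3,\frac{\alpha}{\alpha-1}\}+o(1))R\big)$. Under a bound on Shannon information it is doubly exponential. Both laws hold for SPA and for the best estimator. We also show that transferring the correction to a query outside the neighborhood admits no information-based guarantee. Giving that query prior mass $\lambda\le1/2$ defines a modified speaker for which $\Theta(K/(\lambda\varepsilon)^2)$ alternatives are necessary and sufficient.

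## 1 INTRODUCTION

A language model can make its response more specific by contrasting the user's query with other things the user might have asked. SPA (Anonymous, 2027) samples such alternatives and reweights the responses until their average over the sample equals a prescribed marginal. The result is the limit of the Rational Speech Act (RSA) recursion at unit rationality, and it is also an entropic optimal transport plan. Its authors prove consistency and asymptotic normality. They leave open the finite-sample behavior and the required size of the neighborhood.

An example shows why this question is delicate. Suppose that the sample contains slightly too many requests for some tool calls and too few for others. The projection must move the surplus. Its cheapest route may pass through a long chain of similar calls, turning some `book(9:00)` into `book(9:30)`, some `book(9:30)` into `book(10:00)`, and so on. Every link then carries the whole surplus. With $K$ responses the surplus has order $\sqrt{K/N}$ and the chain can have order $K$ links, which produces an error of order $K^{3/2}/\sqrt N$.

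We show that this is the worst that can happen. For open-ended generation, however, a bound in terms of the number of responses is of little use, as is one involving their smallest probability. We therefore ask what is possible when only the *information* that responses carry about meanings is bounded. The theory of importance sampling suggests that about $e^R$ samples should suffice for $R$ nats. The projection obeys a different law.

Our contributions, all for the fixed-query projection on finite sets with a positive literal speaker, are as follows:

- We prove the error bound $\kappa^{3/2}/\sqrt N$ at a sampled meaning, where $\kappa$ is an effective number of responses. For large $\kappa$ and small error, the resulting sample size is optimal for SPA, and optimal up to a logarithm among all estimators (Theorem 1).
- For small fixed error, we find the exact worst-case exponent under a bound on Rényi information of each order $\alpha>1$. It has a transition at $\alpha=3/2$. At $\alpha=1$ the sample size is doubly exponential (Theorem 2).
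- We show that the central limit theorem underestimates the worst-case sample size by a factor of order at least $K$ (Proposition 1).
- We show that the transfer to the observed query can fail at any $N$ (Proposition 2), and that placing prior mass on the query reduces the cost to linear in $\kappa$ (Theorem 3).

## 2 RELATED WORK

**Pragmatic reasoning and prior adaptation.** RSA is due to Frank & Goodman (2012). Wang et al. (2020) relate recursive models of communication to Sinkhorn scaling and study their continuity. Estienne (2023) uses the same scaling to calibrate a classifier on an unlabeled batch. Our Theorems 1 and 2 also describe that procedure, with test inputs in place of meanings.

**Statistics of entropic transport.** Genevay et al. (2019) and Mena & Niles-Weed (2019) bound the sampling error of the transport cost. Rigollet & Stromme (2022) obtain parametric rates for the plan, with constants exponential in the inverse regularization. The closest work is Stromme (2023), whose bounds involve covering numbers and require a bounded Lipschitz cost. For one discrete marginal, Pooladian et al. (2023) and Gonzalez & Mena (2026) prove parametric rates whose constants depend on the smallest atom and on the geometry. Here the cost is an arbitrary negative log-probability, and our upper bounds are uniform over all such costs.

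**Stability of matrix scaling.** Nutz & Wiesel (2023) prove qualitative stability in total variation, and Eckstein & Nutz (2022) prove quantitative stability under conditions on the cost. For unregularized semi-discrete transport, Bansil & Kitagawa (2022) obtain a Lipschitz constant linear in the number of cells. Our Lemma 2 is an entropic counterpart of their bound. Malavolta et al. (2026) use a long cycle to amplify perturbations of the scaled matrix. Our chain instead amplifies noise in a marginal.

**Tools.** Lemma 3 is a standard soft-covering estimate (Han & Verdú, 1993), related to the importance-sampling threshold of Chatterjee & Diaconis (2018). Lemma 4 uses offset Rademacher complexity in the style of Liang et al. (2015). The lower bounds for arbitrary estimators in Theorems 1 and 2 reduce from tolerant uniformity testing (Valiant & Valiant, 2011; Canonne et al., 2022).

## 3 THE SIZE OF THE SAMPLED NEIGHBORHOOD

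An *instance* consists of finite sets $\mathcal M$ and $\mathcal U$ of any size, a literal speaker $S_0(u\mid m)>0$, a distribution $\mu$ on meanings, and a positive distribution $\nu$ on responses. The marginal $\nu$ is fixed before sampling. Logarithms are natural, and $\mathrm{TV}$ is half the $\ell_1$ distance.

For a distribution $q$ on $\mathcal U$ and a potential $g:\mathcal U\to\mathbb R$, the *tilt* $q^g$ is the distribution proportional to $qe^g$. For each distribution $w$ on $\mathcal M$ there is a potential $\gamma$, unique up to a constant, such that

$$S^w(\cdot\mid m):=S_0(\cdot\mid m)^\gamma\quad\text{satisfies}\quad\sum_m w(m)S^w(\cdot\mid m)=\nu. \tag{1}$$

The joint law $wS^w$ is the KL projection of $wS_0$ onto the couplings of $w$ and $\nu$ (Csiszár, 1975; Anonymous, 2027, Proposition 2). We write

$$q_m:=S^\mu(\cdot\mid m),\qquad \pi^\star(m,u):=\mu(m)q_m(u),\qquad p(m,u):=\frac{q_m(u)}{\nu(u)}.$$

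Let $m_1,\dots,m_N$ be independent draws from $\mu$, with empirical distribution $\hat\mu$. The error of the sampled projection is

$$e_N:=\mathbb E\,\mathrm{TV}\big(S^{\hat\mu}(\cdot\mid m_1),q_{m_1}\big)=\mathbb E\,\frac1N\sum_{i=1}^N\mathrm{TV}\big(S^{\hat\mu}(\cdot\mid m_i),q_{m_i}\big). \tag{2}$$

This is the error of a speaker whose intended meaning is drawn from the prior and contrasted with $N-1$ distractors. Section 3.3 treats a fixed query.

An *estimator* knows $S_0$ and $\nu$, observes $m_1,\dots,m_N$, and returns a distribution $\hat S$. Its risk is $\mathbb E\,\mathrm{TV}(\hat S,q_{m_1})$. Given a class of instances, $N_{\rm opt}$ is the least $N$ at which some estimator has risk at most $\varepsilon$ throughout the class. Similarly, $N_{\rm SPA}$ is the least $N$ from which onward $e_N\le\varepsilon$ throughout the class. Thus $N_{\rm opt}\le N_{\rm SPA}$.

**Definition 1 (Information of the projection).** Set

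$$\kappa:=\sum_u\max_{m:\,\mu(m)>0}q_m(u),\qquad I_\alpha:=\frac{\log\mathbb E_{\pi^\star}p^{\alpha-1}}{\alpha-1},\qquad \tau(D):=\pi^\star(p>D).$$

The endpoint cases are the mutual information $I_1=\mathbb E_{\pi^\star}\log p$ and $I_\infty=\log\max_{\operatorname{supp}\pi^\star}p$.

The quantity $\log\kappa$ is the maximal leakage of the population speaker (Issa et al., 2020). We have $\kappa\le\min\{|\mathcal U|,|\mathcal M|,e^{I_\infty}\}$.

### 3.1 Sample complexity of the projection

**Theorem 1 (Cube law).** *Every instance satisfies, for every $N$,*

$$e_N\le\frac{\kappa^{3/2}}{\sqrt N}. \tag{3}$$

*There are absolute constants $c,K_0,\varepsilon_0>0$ such that, for $K\ge K_0$ and $0<\varepsilon\le\varepsilon_0$, the class $\{\kappa\le K\}$ has*

$$\frac{cK^3}{\varepsilon^2}\le N_{\rm SPA}\le\Big\lceil\frac{K^3}{\varepsilon^2}\Big\rceil,\qquad N_{\rm opt}\ge\frac{cK^3}{\varepsilon^2\log K}.$$

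*The lower bounds already hold for $|\mathcal U|\le K$ and uniform $\nu$.*

Our main result allows $\kappa$ to be arbitrarily large.

**Theorem 2 (Information laws).** *There are absolute constants $c,C,\varepsilon_0>0$ with the following property. Fix $0<\varepsilon\le\varepsilon_0$, and let $N_\alpha(R)$ be either $N_{\rm SPA}$ or $N_{\rm opt}$ for the class $\{I_\alpha\le R\}$.*

*(a) For $1<\alpha\le\infty$, with $\alpha/(\alpha-1)=1$ at infinity,*

$$\lim_{R\to\infty}\frac{\log N_\alpha(R)}{R}=\max\Big\{3,\frac{\alpha}{\alpha-1}\Big\}.$$

*(b) For $R\ge4$,*

$$\frac{cR}{\varepsilon}\le\log\log N_1(R)\le\frac{CR}{\varepsilon}.$$

*The lower bound in (b) holds even when the entropy of $\nu$ is at most $R$.*

In the hard instances the information budget is used twice. One part pays for a chain of length $k$, so that an imbalance of order $1/k$ changes the speaker substantially. The other part hides this imbalance among meanings of total mass of order $1/k$. Because these meanings are rare, there can be very many of them, and under a Shannon bound there can be $2^k$. The literal speakers in these instances assign very small probabilities to some responses.

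The matching upper bound in (a) rests on the fact that a long chain requires sets of responses across which few meanings split their probability. We prove that sampling noise on such sets is small, by chaining over eigenspaces of truncations of $p$. The upper bounds are proved in Appendices A and B, and the lower bounds in Appendix C.

### 3.2 Relation to the asymptotic theory

The limiting covariance found by Anonymous (2027) involves the inverse of a Hessian that can be nearly singular. By (3), this does not harm the speaker at the sampled meanings. On the other hand, the normal approximation misses the cube law.

**Proposition 1 (First-order error).** *Every fixed instance satisfies*

$$\limsup_{N\to\infty}\sqrt N\,e_N\le\frac{|\mathcal U|-1}{2}.$$

A sample size chosen from the limiting distribution would thus be $O(K^2/\varepsilon^2)$. Theorem 1 shows that, for large $K$, no estimator succeeds uniformly at that size.

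### 3.3 Adaptation of the observed query

SPA sets $\nu=S_0(\cdot\mid m^\star)$ and applies the fitted potential to the query $m^\star$, which need not belong to the sample. No bound on the information controls this last step.

**Proposition 2 (Failure of transfer).** *For every $N$ and $\delta>0$, there is an instance with $I_\infty\le\delta$, and a query with $\mu(m^\star)=0$ and $\nu=S_0(\cdot\mid m^\star)$, such that every sample of size $N$ satisfies*

$$\mathrm{TV}\big(S^{\hat\mu}(\cdot\mid m^\star),S^\mu(\cdot\mid m^\star)\big)\ge1-\delta.$$

A remedy is to give the intended meaning positive prior mass, as classical RSA does. This changes the population speaker as well as its estimate.

**Definition 2 (Anchored adaptation).** For $\lambda\in(0,1)$, let

$$\mu_\lambda:=\lambda\delta_{m^\star}+(1-\lambda)\mu,\qquad \hat\mu_\lambda:=\lambda\delta_{m^\star}+(1-\lambda)\hat\mu.$$

The anchored speaker is $S^{\mu_\lambda}(\cdot\mid m^\star)$, and its sampled version is $S^{\hat\mu_\lambda}(\cdot\mid m^\star)$.

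**Theorem 3 (Linear law for an anchored query).** *Compute $\kappa$ and $\tau$ for the instance $(S_0,\mu_\lambda,\nu)$.*

*(a) For every $N$ and $D>0$,*

$$\mathbb E\,\mathrm{TV}\big(S^{\hat\mu_\lambda}(\cdot\mid m^\star),S^{\mu_\lambda}(\cdot\mid m^\star)\big)\le\frac1\lambda\min\Big\{\frac12\sqrt{\frac\kappa N},\ \frac12\sqrt{\frac DN}+\tau(D)\Big\}.$$

*(b) Independently draw $M$ responses from $\nu$, with empirical distribution $\hat\nu$. Compute the projection on these candidates with marginals $(\hat\mu_\lambda,\hat\nu)$, and draw a response from the row of $m^\star$. The unconditional law of that response is within total variation*

$$\frac1\lambda\Big(\frac12\sqrt{\frac\kappa N}+\sqrt{\frac\kappa M}\Big)$$

*of the anchored speaker.*

*(c) Let $K\ge2$, $\lambda\le1/2$ and $\varepsilon\le1/13$. Estimating the anchored speaker with expected total variation error $\varepsilon$ throughout $\{|\mathcal U|\le K\}$ requires $N\ge cK/(\lambda\varepsilon)^2$, for an absolute $c>0$.*

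For fixed $\lambda$, $\varepsilon$ and $\alpha>1$, part (a) and Markov's inequality show that $O(e^R)$ alternatives suffice when the anchored projection has $I_\alpha\le R$. For $\alpha=1$ and $R\ge1$, the number $e^{O(R/(\lambda\varepsilon))}$ suffices. Part (b) approximates the speaker on the entire response set from at most $(N+1)M$ likelihood evaluations. Vocabulary size and response length affect this count only through $\kappa$.

## 4 CONCLUSION

The worst-case sample size of the pragmatic projection is cubic in the effective number of responses, and doubly exponential in the Shannon information. Up to lower-order factors, these costs belong to the estimation problem itself, so replacing SPA by another estimator does not remove them. Anchoring a single query gives a related speaker whose cost is linear.

These are statements about sampling error. They do not decide whether the population correction improves task accuracy, or how close trained models come to the worst case, and they do not cover token-level trajectories. The factor $\log K$ between our bounds on $N_{\rm opt}$ in Theorem 1 remains open.

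## A TILTS, STABILITY, AND SOFT COVERING

Any two speakers of the form (1) differ by a tilt that is common to all meanings. We begin with the effect of a tilt on one distribution.

**Lemma 1 (Level sets).** *Let $q$ be a positive distribution and $g$ a potential. Put $z=\log\sum_uq(u)e^{g(u)}$ and $T=\mathrm{TV}(q^g,q)$. For real $t$, put*

$$a(t)=q(g>t),\qquad\Delta(t)=q^g(g>t)-q(g>t).$$

*Then:*

1. *$0\le\Delta(t)\le\Delta(z)=T$.*
2. *$T\le\sum_uq(u)\big[\Delta(g(u)^-)+\Delta(g(u))\big]$, where $t^-$ denotes a left limit.*
3. *$\Delta(t)\ge(1-a(t))T$ for $t\le z$, and $\Delta(t)\ge a(t)T$ for $t\ge z$.*
4. *$\Delta(t)\ge T-|t-z|$.*
5. *$\Delta(t)\ge(1-e^{-|t-z|})\,a(t)(1-a(t))$.*

*Proof.* Join the points $(a(t),\Delta(t))$ by segments. The resulting function on $[0,1]$ vanishes at both ends. Its slopes are the values $e^{g(u)-z}-1$ in decreasing order, so it is concave, with maximum $T$ at $a(z)$. This gives claims 1 and 3. The area under it is at least $T/2$, and computing that area by trapezoids gives claim 2.

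For $t\le z$,

$$T-\Delta(t)=\sum_{t<g\le z}q\,(1-e^{g-z})\le z-t,\qquad \Delta(t)=\sum_{g\le t}q\,(1-e^{g-z})\ge(1-e^{t-z})(1-a(t)).$$

For $t\ge z$,

$$T-\Delta(t)=\sum_{z<g\le t}q^g(1-e^{z-g})\le t-z,\qquad \Delta(t)=\sum_{g>t}q\,(e^{g-z}-1)\ge(1-e^{z-t})a(t).$$

Claims 4 and 5 follow. □

**Lemma 2 (Stability).** *Let $(q_m)$ be any positive distributions, $w$ a distribution on their indices, and $g$ a potential. Put $T_m=\mathrm{TV}(q_m^g,q_m)$ and $\eta=\mathrm{TV}(\sum_mw(m)q_m^g,\sum_mw(m)q_m)$. Then*

$$w(m)T_m\le\eta\quad\text{for every }m, \tag{4}$$

*and, for every $\Lambda:\mathcal U\to[0,\infty)$,*

$$\sum_mw(m)T_m\le2\eta\sum_u\Lambda(u)+2\sum_{m,u}w(m)\big(q_m(u)-\Lambda(u)\big)_+. \tag{5}$$

*Proof.* The sets $\{g>t\}$ do not depend on $m$, so $\sum_mw(m)\Delta_m(t)\le\eta$ for every $t$. All summands are nonnegative. Taking $t=z_m$ gives (4). For (5), insert $q_m\le\Lambda+(q_m-\Lambda)_+$ in claim 2 of Lemma 1, use $\Delta_m\le1$ on the second term, and average over $m$. □

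**Lemma 3 (Soft covering).** *Let $\lambda\in[0,1)$, and define $q_m,p,\kappa,\tau$ from $\mu_\lambda$, where $\mu_0=\mu$. Then $\eta_N:=\mathrm{TV}(\sum_m\hat\mu_\lambda(m)q_m,\nu)$ satisfies*

$$\mathbb E\eta_N\le\min\Big\{\tfrac12\sqrt{\kappa/N},\ \tfrac12\sqrt{D/N}+\tau(D)\Big\}.$$

*Proof.* Suppose $0\le r_m\le\min\{q_m,\Lambda\}$ on the support of $\mu_\lambda$. Since $(1-\lambda)\sum_m\mu(m)q_m\le\nu$, the variance of $\sum_m\hat\mu_\lambda(m)r_m(u)$ is at most $\Lambda(u)\nu(u)/N$. By Cauchy–Schwarz, the expected $\ell_1$ distance of this vector from its mean is at most $\sqrt{\sum_u\Lambda(u)/N}$.

For the first bound, take $r_m=q_m$ and let $\Lambda$ be their maximum over the support. For the second, take $\Lambda=D\nu$ and $r_m=q_m\mathbf 1\{p\le D\}$. The discarded vector has expected mass $\tau(D)$, so it adds at most $2\tau(D)$ in $\ell_1$. □

**Proof of (3).** Apply (5) with $w=\hat\mu$, the tilt taking $S^\mu$ to $S^{\hat\mu}$, and $\Lambda=\max_{\mu(m)>0}q_m$. Here $\eta=\eta_N$, so $e_N\le2\kappa\,\mathbb E\eta_N\le\kappa^{3/2}/\sqrt N$. □

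**Proof of the upper bound in Theorem 2(b).** Since $x\log(1/x)\le1$, we have $\mathbb E_{\pi^\star}(\log p)_+\le R+1$. Hence $\tau(D)\le(R+1)/\log D$ for $D>1$. Lemma 3 with truncation level $\sqrt N$ gives $\mathbb E\eta_N\le3(R+1)/\log N$ for $N\ge2$. Then (5) with $\Lambda=D\nu$ yields

$$e_N\le\frac{6D(R+1)}{\log N}+\frac{2(R+1)}{\log D}.$$

For $D=e^{4(R+1)/\varepsilon}$, this is at most $\varepsilon$ whenever $\log N\ge3D\log D$. □

**Proof of Proposition 1.** The matrix $H=\mathbb E_\mu[\mathrm{Diag}(q_m)-q_mq_m^\top]$ is the Laplacian of the complete graph on $\mathcal U$ with conductances $W_{uv}=\mathbb E_\mu[q_m(u)q_m(v)]>0$. Let $g_N$ be the centered difference between the sampled and population potentials. Theorem 1 of Anonymous (2027) states that $\sqrt Ng_N$ converges in law to a centered Gaussian $G$ with covariance $H^+\mathrm{Cov}_\mu(q_m)H^+$, where $H^+$ is the pseudoinverse.

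Let $r_{uv}$ be the effective resistance between $u$ and $v$. By the maximum principle, the entries of $h=H^+(\delta_u-\delta_v)$ lie in an interval of length $r_{uv}$. Therefore

$$\mathrm{Var}(G_u-G_v)=\mathrm{Var}_\mu\langle h,q_m\rangle\le r_{uv}^2/4.$$

Taylor expansion and the triangle inequality give

$$\mathrm{TV}(q^g,q)\le\sum_{u<v}q(u)q(v)|g(u)-g(v)|+O(\|g\|^2).$$

The average in (2), multiplied by $\sqrt N$, is at most $2\kappa\sqrt N\eta_N$. It is therefore bounded in $L^2$ and uniformly integrable. It follows that

$$\limsup_N\sqrt Ne_N\le\sum_{u<v}W_{uv}\,\mathbb E|G_u-G_v|\le\frac12\sum_{u<v}W_{uv}r_{uv}.$$

The last sum equals $|\mathcal U|-1$ by Foster's (1949) theorem. □

## B THE UPPER BOUND FOR RÉNYI INFORMATION

Assume $I_\alpha\le R$ with $\alpha>1$. Put $Q=e^R$ and $s=\min\{\alpha-1,3/4\}$. Monotonicity of $I_\alpha$ in $\alpha$ and Markov's inequality give

$$\tau(x)\le(Q/x)^s\qquad(x>0). \tag{6}$$

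For $B\subseteq\mathcal U$, define

$$\xi(B)=\nu(B)-\frac1N\sum_iq_{m_i}(B),\qquad V(B)=\mathbb E_\mu\big[q_m(B)(1-q_m(B))\big].$$

Let $V_N(B)$ be the same average as $V(B)$, taken under $\hat\mu$. For $0<\theta\le1/4$, let

$$Z_\theta=\max_{B\subseteq\mathcal U}\{\xi(B)-\theta V_N(B)\}\ge0.$$

**Lemma 4 (Noise on sets that few meanings split).** *For $N\ge Q$ and an absolute constant $C$,*

$$\mathbb EZ_\theta\le\frac C\theta\Big(\frac QN\Big)^{\min\{s,1/2\}}\log\frac{eN}{Q}.$$

*Proof. Step 1: symmetrization.* The function $\psi(a)=a+\theta a(1-a)$ is 2-Lipschitz on $[0,1]$, and

$$\xi(B)-\theta V_N(B)=(\mathbb E_\mu-\mathbb E_{\hat\mu})\,\psi(q_m(B))-\theta V(B).$$

Let $\sigma_i$ be independent uniform signs. Symmetrization followed by contraction gives

$$\mathbb EZ_\theta\le\mathbb E\max_B\Big\{\frac2N\sum_i\sigma_i\psi(q_{m_i}(B))-\theta V(B)\Big\}\le\mathbb E\max_B\Big\{\frac4N\sum_i\sigma_iq_{m_i}(B)-\theta V(B)\Big\}. \tag{7}$$

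The contraction argument (Ledoux & Talagrand, 1991) allows the offset. Indeed, for one sign, any function $A$, and any $[0,1]$-valued function $x$,

$$\mathbb E_\sigma\max_B\{A(B)+\sigma\psi(x(B))\}\le\tfrac12\max_{B,B'}\{A(B)+A(B')+2|x(B)-x(B')|\}=\mathbb E_\sigma\max_B\{A(B)+2\sigma x(B)\},$$

and we apply this to each sign in turn.

*Step 2: low-dimensional approximation.* Let $J=\lfloor\log_2(N/Q)\rfloor$. For $0\le j\le J$, define $P_j:L^2(\nu)\to L^2(\mu)$ by

$$P_jf(m)=\sum_uq_m(u)\,\mathbf 1\{p(m,u)\le2^jQ\}\,f(u).$$

By Jensen's inequality $\|P_j\|\le1$. By (6),

$$\operatorname{tr}P_j^*P_j=\mathbb E_{\pi^\star}\big[p\,\mathbf 1\{p\le2^jQ\}\big]\le\int_0^{2^jQ}(Q/x)^s\,dx\le4Q\,2^{j(1-s)}. \tag{8}$$

Let $E_j$ be the span of the eigenvectors of $P_j^*P_j$ with eigenvalue at least $1/2$. Then $\dim E_j\le8Q\,2^{j(1-s)}$. For $f=\mathbf 1_B$,

$$\tfrac12\operatorname{dist}(f,E_j)^2\le\|f\|^2-\|P_jf\|^2\le V(B)+2\tau(2^jQ)\le V(B)+2\cdot2^{-js}.$$

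The middle inequality uses $\|f\|^2=\mathbb E_\mu q_m(B)$ and $q_m(B)^2-(P_jf(m))^2\le2(q_m(B)-P_jf(m))$.

For $j\le J$, let $\Pi_j$ project onto the orthogonal complement of $E_0+\dots+E_{j-1}$ in $E_0+\dots+E_j$. Let $\Pi_{J+1}=I-\sum_{j\le J}\Pi_j$. We have $\|\Pi_0f\|\le1$, and $\|\Pi_jf\|\le\operatorname{dist}(f,E_{j-1})$ for $j\ge1$. Hence

$$\|\Pi_j\mathbf 1_B\|\le\sqrt{2V(B)}+3\cdot2^{-js/2}\qquad(0\le j\le J+1). \tag{9}$$

*Step 3: chaining.* Let $\zeta(u)=N^{-1}\sum_i\sigma_i\,p(m_i,u)\,\mathbf 1\{p(m_i,u)\le2^JQ\}$. For every $h\in L^2(\nu)$ we have $\mathbb E\langle\zeta,h\rangle^2=\|P_Jh\|^2/N$. The dimension bound for $j\le J$, and (8) for $j=J+1$, give

$$\mathbb E\|\Pi_j\zeta\|^2\le8\,(Q/N)\,2^{j(1-s)}. \tag{10}$$

Define

$$Y_0=\frac1N\sum_iq_{m_i}\{u:p(m_i,u)>2^JQ\},\qquad Y_1=\sum_{j=0}^{J+1}2^{-js/2}\|\Pi_j\zeta\|,\qquad Y_2=\sum_{j=0}^{J+1}\|\Pi_j\zeta\|.$$

By (9), simultaneously for all $B$,

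$$\frac1N\sum_i\sigma_iq_{m_i}(B)\le Y_0+\langle\zeta,\mathbf 1_B\rangle\le Y_0+3Y_1+Y_2\sqrt{2V(B)}.$$

The last maximum in (7) is therefore at most $4Y_0+12Y_1+8Y_2^2/\theta$. From (6), (10) and Minkowski's inequality,

$$\mathbb EY_0\le(2Q/N)^s,\qquad \mathbb EY_1\le\sqrt{8Q/N}\sum_{j=0}^{J+1}2^{j(1/2-s)},\qquad \mathbb EY_2^2\le C(Q/N)^s.$$

The third estimate sums a geometric series, using $1-s\ge1/4$. Bounding the sum in the second by $J+2$ times its largest term proves the lemma. □

**Lemma 5 (From sets to speakers).** *For every integer $D\ge1$ and $0<\theta\le1/4$,*

$$e_N\le4\tau(D)+6\theta+8\sqrt{D\,\mathbb EZ_\theta}.$$

*Proof.* Fix the sample, and let $g$ tilt $S^\mu$ to $S^{\hat\mu}$. Write $T_i,z_i,a_i,\Delta_i$ for the quantities of Lemma 1 at $q_{m_i}$. By (1),

$$F(t):=\frac1N\sum_i\Delta_i(t)=\xi(\{g>t\})\le Z_\theta+\frac\theta N\sum_ia_i(t)(1-a_i(t)).$$

Since $1-e^{-4\theta}\ge2\theta$, claim 5 of Lemma 1 gives

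$$\theta\,a_i(t)(1-a_i(t))\le\tfrac12\Delta_i(t)+\tfrac\theta4\mathbf 1\{|t-z_i|<4\theta\}.$$

Consequently, for every set $\mathcal T\subset\mathbb R$ of finite Lebesgue measure,

$$\int_{\mathcal T}F(t)\,dt\le2Z_\theta|\mathcal T|+4\theta^2. \tag{11}$$

Let $t_0=-\infty$ and $t_k=\min\{t:\nu(g\le t)\ge k/(4D)\}$ for $1\le k\le4D$. Then $\nu(t_{k-1}<g<t_k)\le1/(4D)$. Take $\mathcal T=\bigcup_{k\ge1}[t_k-\frac12,t_k+\frac12]$, so that $|\mathcal T|\le4D$.

Call $i$ *light* if $q_{m_i}\{u:p(m_i,u)>D\}\le1/4$. For light $i$, each set $\{t_{k-1}<g<t_k\}$ has $q_{m_i}$-mass at most $1/2$. Hence the least $k$ with $q_{m_i}(g\le t_k)\ge1/4$ also satisfies $q_{m_i}(g\ge t_k)\ge1/4$. There are two cases.

- If $z_i\ge t_k$, then $\Delta_i\ge T_i/4$ on $[t_k,t_k+T_i/2]$. This follows from claim 3 where $t\le z_i$, and from claim 4 where $t>z_i$.
- If $z_i<t_k$, then $\Delta_i\ge T_i/4$ on $[t_k-T_i/2,t_k)$. This follows from claim 3 where $t\ge z_i$, and from claim 4 where $t<z_i$.

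Thus $\int_{\mathcal T}\Delta_i\ge T_i^2/8$ for light $i$. Since every $\Delta_i$ is nonnegative, (11) gives

$$\frac1N\sum_{i\text{ light}}T_i^2\le64DZ_\theta+32\theta^2.$$

By Markov's inequality, the expected fraction of indices that are not light is at most $4\tau(D)$. Cauchy–Schwarz completes the proof. □

**Proof of the upper bound in Theorem 2(a).** Take $D=\lceil Q(12/\varepsilon)^{1/s}\rceil$ and $\theta=\varepsilon/18$, and put $r=\min\{s,1/2\}$. Lemmas 4 and 5 give

$$e_N\le\frac{2\varepsilon}3+C_{s,\varepsilon}\Big(Q\,(Q/N)^r\log\frac{eN}Q\Big)^{1/2}.$$

For each $\delta>0$, the last term tends to zero as $Q\to\infty$, uniformly over $N\ge Q^{1+1/r+\delta}$. Finally, $1+1/r=\max\{3,\alpha/(\alpha-1)\}$. □

## C LOWER BOUNDS

### C.1 A chain that amplifies imbalance

Fix integers $n,k\ge2$ and masses $\rho,\beta>0$ with $\rho+\beta\le1$. Let

$$\mathcal M=\mathcal U=X\sqcup A\sqcup\{o\},\qquad|X|=n,\qquad A=\{a_1,\dots,a_k\}.$$

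The marginal $\nu$ gives mass $\rho/n$ to each point of $X$, mass $\beta/k$ to each point of $A$, and the remainder to $o$. We omit $o$ if $\rho+\beta=1$. For a distribution $P$ on $X$, let $\mu_P$ equal $\rho P$ on $X$ and $\nu$ elsewhere.

Define a cost $c$ that is zero on the diagonal. It equals $1$ on the arcs $(x,a_1)$, $(a_j,a_{j+1})$ and $(a_k,x)$, for $x\in X$ and $j<k$. It equals $k+2$ on all other arcs. Set $S_0(u\mid m)\propto e^{-Lc(m,u)}$.

**Lemma 6 (Amplification).** *Let $\ell(P)=\min\{1,(k\rho/\beta)\,\mathrm{TV}(P,\mathrm{Unif})\}$. For every $P$ and every $a\in A$,*

$$\big|1-S^{\mu_P}(a\mid a)-\ell(P)\big|\le\frac{k\log|\mathcal U|}{\beta L}.$$

*Proof.* The projection $\pi$ minimizes $L\langle c,\pi\rangle+D_{\rm KL}(\pi\|\mu_P\otimes\nu)$ over couplings. The second term lies in $[0,\log|\mathcal U|]$. Hence $\langle c,\pi\rangle$ exceeds the minimum cost by at most $(\log|\mathcal U|)/L$.

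Put $\phi=\rho\,\mathrm{TV}(P,\mathrm{Unif})$ and $y^\star=\min\{\phi,\beta/k\}$. The off-diagonal entries of $\pi$ form a flow with net outflow $\mu_P-\nu$. Decompose it into simple cycles and simple paths from surplus points to deficit points. The paths have total weight $\phi$, and their endpoints lie in $X$.

A path $x\to a_1\to\dots\to a_k\to x'$ costs $k+1$. The total weight $y$ of these paths is at most $y^\star$, because row $a_1$ has mass $\beta/k$. A direct path $x\to x'$ costs $k+2$. Every other path contains an expensive arc and at least one further arc, so it costs at least $k+3$. Every cycle costs at least $1$. If $b$ is the total weight of the other paths and the cycles, then

$$\langle c,\pi\rangle\ge(k+2)\phi-y+b.$$

Sending $y^\star$ through the chain and the rest directly defines a coupling of cost $(k+2)\phi-y^\star$. Therefore $(y^\star-y)+b\le(\log|\mathcal U|)/L$. The flow leaving $a$ equals $(\beta/k)(1-S^{\mu_P}(a\mid a))$ and lies in $[y,y+b]$, which proves the claim. □

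### C.2 The lower bound for SPA

Take $k=\lfloor K/3600\rfloor$, $K'=3600k$, $n=K'-k$, $\beta=1/3600$ and $\rho=1-\beta$. Then $\nu$ is uniform on $K'\le K$ points. Let $\mu=\nu$ and $N\ge K'$.

Let $\hat P$ be $\hat\mu$ conditioned on $X$, chosen arbitrarily if $\hat\mu(X)=0$. Put

$$G=\mathrm{TV}(\hat\mu,\nu),\qquad\delta=\mathrm{TV}(\hat\mu,\mu_{\hat P}).$$

Merging $X$ into one point does not change $\delta$. So $\delta$ is the error of an empirical distribution on $k+1$ points, and $\mathbb E\delta\le\frac12\sqrt{(k+1)/N}$.

Cauchy–Schwarz gives $\mathbb EG^2\le K'/(4N)$. Each cell count has variance $\sigma^2\ge1/2$ and fourth central moment at most $3\sigma^4+\sigma^2\le5\sigma^4$. By Hölder's inequality its mean absolute deviation is at least $\sigma/\sqrt5$. Hence $\mathbb EG\ge\frac15\sqrt{K'/N}$.

Apply (4) with $w=\mu_{\hat P}$ and the tilt from $S^{\mu_{\hat P}}$ to $S^{\hat\mu}$. Since $S^{\hat\mu}$ averages to $\nu$ under $\hat\mu$, we have $\eta\le\delta$. Thus

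$$(\beta/k)\,\mathrm{TV}\big(S^{\hat\mu}(\cdot\mid a),S^{\mu_{\hat P}}(\cdot\mid a)\big)\le\delta\qquad(a\in A).$$

Replacing the weights $\hat\mu$ by $\mu_{\hat P}$ changes the average in (2) by at most $\delta$. Also $\rho\,\mathrm{TV}(\hat P,\mathrm{Unif})\ge G-\delta$. Lemma 6, applied to $\hat P$ and to the uniform distribution, now gives, as $L\to\infty$,

$$e_N\ge\beta\,\mathbb E\ell(\hat P)-(k+1)\mathbb E\delta-o(1)\ge\mathbb E\min\{\beta,kG\}-(2k+1)\mathbb E\delta-o(1).$$

Put $x=k\sqrt{K'/N}$, and use $\min\{\beta,y\}\ge y-y^2/(4\beta)$. If $x\le\beta$ and $L$ is large, then

$$e_N\ge\frac x5-\frac{x^2}{16\beta}-3\sqrt\beta\,x-o(1)\ge\frac x{12}.$$

Choose $N=\lfloor k^2K'/(13\varepsilon)^2\rfloor$. For small $\varepsilon$ we have $N\ge K'$ and $13\varepsilon\le x\le\beta$, so $e_N>\varepsilon$. This proves the lower bound on $N_{\rm SPA}$ in Theorem 1. □

### C.3 Lower bounds for all estimators

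We use the following case of Canonne et al. (2022, Corollary 3.2). There are absolute constants $c_0,n_0>0$ and $d_0\in(0,1/2]$ such that, for $n\ge n_0$ and $0<d\le d_0$, distinguishing $\mathrm{TV}(P,\mathrm{Unif})\le d/2$ from $\mathrm{TV}(P,\mathrm{Unif})\ge d$ on $n$ points, with success probability $4/5$, requires at least $c_0n/(d^2\log n)$ samples.

**Lemma 7 (Reduction).** *Suppose $n\ge n_0$, $d\le d_0$ and $100\varepsilon\le k\rho d\le\beta$. For large $L$, any estimator with risk at most $\varepsilon$ for every $\mu_P$ has*

$$N\ge\frac{c_0\,n}{10\,\rho\,d^2\log n}.$$

*Proof.* Given samples from $P$, simulate independent draws $m_2,\dots,m_N$ from $\mu_P$. Abort if this needs more than $10\rho N$ samples from $P$, which has probability at most $0.1$.

For each $a\in A$, run the estimator with $m_1=a$, obtaining $\hat S_a$. Put $\hat\ell=k^{-1}\sum_a(1-\hat S_a(a))$. Since $\mu_P(a)=\beta/k$, the risk bound and Lemma 6 give $\mathbb E|\hat\ell-\ell(P)|\le2\varepsilon/\beta$ for the simulation without aborting, once $L$ is large.

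Let $h=k\rho d/\beta\le1$. The two hypotheses imply $\ell(P)\le h/2$ and $\ell(P)\ge h$, respectively. By Markov's inequality, comparing $\hat\ell$ with $3h/4$ errs with probability at most $8\varepsilon/(\beta h)\le0.08$. The test therefore succeeds with probability at least $0.82$ using at most $10\rho N$ samples. □

It remains to choose parameters. Since $p(m,u)\le1/\nu(u)$, every $\mu_P$ satisfies

$$\mathbb E_{\pi^\star}p^s\le\sum_u\nu(u)^{1-s}\quad(s>0),\qquad I_1\le\sum_u\nu(u)\log\frac1{\nu(u)}. \tag{12}$$

**Completion of Theorem 1.** Take $n=k=\lfloor K/2\rfloor$, $\rho=\beta=1/2$ and $d=200\varepsilon/k$. Then $\nu$ is uniform, and Lemma 7 gives $N_{\rm opt}\ge cK^3/(\varepsilon^2\log K)$. □

**Completion of Theorem 2(a).** The preceding instances have $I_\infty\le\log K$, so the exponent is at least $3$ for every $\alpha$. For $s=\alpha-1<1/2$, take

$$\beta=\tfrac12,\qquad\rho=\tfrac1k,\qquad d=d_0,\qquad n=\lfloor k^{1/s}\rfloor.$$

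By (12), $\mathbb E_{\pi^\star}p^s\le1+k^s+k^{s-1}n^s\le3k^s$. Thus $I_\alpha\le R$ for $k=\lfloor3^{-1/s}e^R\rfloor$. For $\varepsilon\le d_0/100$ and large $R$, Lemma 7 gives

$$N_{\rm opt}\ge\frac{c\,kn}{\log n}=e^{(1+1/s-o(1))R}.$$

Since $1+1/s=\alpha/(\alpha-1)$, this matches Appendix B. □

**Completion of Theorem 2(b).** Take

$$\beta=\frac{100\varepsilon}{d_0},\qquad k=\lfloor e^{(R-3)/\beta}\rfloor,\qquad\rho=\frac\beta k,\qquad d=d_0,\qquad n=2^k.$$

The entropy of $\nu$ is at most $\log3+\beta\log k+\beta\log2\le R$. For $R\ge4$ and small $\varepsilon$, Lemma 7 applies and gives $N_{\rm opt}\ge c\,2^k$. Hence $\log\log N_{\rm opt}\ge c'R/\varepsilon$. □

## D TRANSFER AND ANCHORING

**Proof of Proposition 2.** Let $\mu$ be uniform on $[n]$, where $n\ge2N$. There is a response $o$, and a response $u_A$ for each $N$-element set $A\subset[n]$. For small $t>0$, put $S_0(u_A\mid m)=t^3$ if $m\in A$ and $S_0(u_A\mid m)=t$ otherwise. The remaining mass, at least $1/2$, goes to $o$. Set

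$$S_0(\cdot\mid m^\star)=\nu=\sum_m\mu(m)S_0(\cdot\mid m).$$

The population potential is zero. As $t\to0$, we have $S^\mu(o\mid m^\star)\to1$ and $I_\infty\to\log\frac n{n-N}$.

Any sample lies in some $A$. Normalize its potential by $\gamma(o)=0$. Equation (1) gives

$$t/2\le\nu(u_A)\le2t^3e^{\gamma(u_A)}.$$

Thus $\nu(u_A)e^{\gamma(u_A)}\ge1/(8t)$, and so $S^{\hat\mu}(o\mid m^\star)\le8t$. Choose $n$ large and then $t$ small. □

**Proof of Theorem 3.** Write $q_m=S^{\mu_\lambda}(\cdot\mid m)$ and $w=\hat\mu_\lambda$.

(a) Since $w(m^\star)\ge\lambda$, this follows from (4) and Lemma 3.

(b) Let $\tilde q_m=p(m,\cdot)\hat\nu$, with total mass $b_m$, and let $q'_m=\tilde q_m/b_m$. Then $\|q'_m-\tilde q_m\|_1=|b_m-1|$. Put $\Gamma=\sum_mw(m)|b_m-1|$.

On the candidate set, the computed speaker $\hat S$ is a common tilt of the distributions $q'_m$. By (4) and two triangle inequalities,

$$\lambda\,\|\hat S(\cdot\mid m^\star)-\tilde q_{m^\star}\|_1\le\Big\|\hat\nu-\sum_mw(m)\tilde q_m\Big\|_1+2\Gamma.$$

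By independence of the two samples, the first term on the right has expectation $2\mathbb E\eta_N\le\sqrt{\kappa/N}$. Each $b_m$ is an average of $M$ independent variables with mean one, so

$$(\mathbb E\Gamma)^2\le\frac1M\sum_{m,u}\mu_\lambda(m)\frac{q_m(u)^2}{\nu(u)}\le\frac\kappa M.$$

The output has law $\mathbb E\hat S(\cdot\mid m^\star)$, and $\mathbb E\tilde q_{m^\star}=q_{m^\star}$. Jensen's inequality gives the claim.

(c) Let $n=2\lfloor K/2\rfloor$, $\mathcal U=[n]$ and $\mathcal M=[n]\cup\{m^\star\}$. Let $\nu=S_0(\cdot\mid m^\star)$ be uniform, and let $S_0(u\mid x)\propto e^{-L\mathbf 1\{u\ne x\}}$ for $x\in[n]$. Put $h=13\lambda\varepsilon\le\lambda$. For $\sigma\in\{-1,1\}^{n/2}$, let $\mu$ give masses $(1\pm\sigma_jh)/n$ to the two points of the $j$th pair.

Since $(1-\lambda)\mu\le\nu$, there is a coupling in which every $x\in[n]$ emits $x$. The cost comparison at the start of the proof of Lemma 6 shows that, as $L\to\infty$,

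$$q_{m^\star}\longrightarrow\frac{\nu-(1-\lambda)\mu}{\lambda},$$

uniformly in $\sigma$. For large $L$, an estimator of $q_{m^\star}$ with error $\varepsilon$ thus yields a vector estimating $\mu$ with expected half-$\ell_1$ error at most $3\lambda\varepsilon$.

We finish with Assouad's argument. Priors differing in one sign have KL divergence at most $8h^2/n$. If $N\le n/(16h^2)$, Pinsker's inequality shows that their $N$-fold products are within total variation $1/2$. On the affected pair, the two priors are $2h/n$ apart in half-$\ell_1$ distance. Averaging over $\sigma$, each pair therefore contributes at least $h/(2n)$ to the error of any estimator. The total is at least $h/4>3\lambda\varepsilon$, a contradiction. Hence $N>n/(16h^2)$. □
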